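\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\LOGP}{\textsc{Log Partition}}
\newcommand{\MODE}{\textsc{Mode}}

\begin{document}

\title{Approximate inference algorithms\\ for interactions of unbounded range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an approximation scheme for the log-partition function and the Maximum a Posteriori (MAP) assignment of a pair-wise Markov random field (MRF) in which \emph{every} pair of variables may interact. Jung and Shah obtained such a scheme when interactions are confined to the edges of a graph $G$ that has low doubling dimension, or that excludes a minor and has bounded degree. We keep arbitrary potentials on the edges. On all other pairs we allow arbitrary potentials bounded by a non-increasing function of the distance. For low doubling dimension, any such function is allowed. For minor-excluded graphs of any degree, any power law is allowed. If the edges obey the power law as well, then no assumption on $G$ is needed.

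Given a suitable decomposition, the algorithm takes time $n^{1+o(1)}$ at any fixed accuracy, although there are $\binom n2$ potentials. A variant that reads all of them returns certified upper and lower bounds in time $n^{2+o(1)}$.

These results follow from one general theorem. Approximate inference is tractable whenever the interaction \emph{strengths} are dominated by a matrix of comparable total weight that has low rank across the cuts of a tree. The potentials themselves need no such structure.
\end{abstract}

\section{Introduction}

Two basic computations on a Markov random field (MRF) are finding its most likely assignment and evaluating its log-partition function. Both are hard to approximate in general, so one looks for structure that makes them easy. Geometry is a natural candidate, and it is well understood when only neighboring variables interact. However, many geometric models couple all pairs of variables, with a strength that decays with distance. Spin systems with power-law couplings and fully connected models of images are examples. This paper studies approximate inference for such models.

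\subsection{Previous work}

Jung and Shah \cite{JS} considered an MRF with non-negative potentials on a graph that has low doubling dimension, or that excludes a minor and has bounded degree. They delete a few edges, leaving components of bounded size, and solve each component exactly. This gives relative error $\eps$ for both problems in linear time.

Deleting edges to reach bounded \emph{treewidth}, as in Baker's method \cite{Baker,DHK}, removes the degree bound and improves the dependence on $\eps$. See \cite{BBT,GJM,Wang} for its use in inference. The classes of graphs that allow such deletions are the fractionally treewidth-fragile classes of Dvo\v{r}\'ak \cite{Dvorak}. Romero, Wrochna and \v{Z}ivn\'y \cite{RWZ} approximate the MAP value on all of them. All these classes are sparse.

A second line of work treats dense models \cite{AKK,FK}, metric and ``core-dense'' weights \cite{VKKV}, and weights of low threshold rank, that is, with few large normalized eigenvalues \cite{BRS}. Corresponding results for the log-partition function are in \cite{Risteski,JKM}.

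Three earlier results lie between these two regimes and are the closest to ours. Jansen et al.\ \cite{JKLS} combine them at a single length scale, for maximum bisection of unit disk graphs. Lampis \cite{Lampis} approximates maximum cut on graphs of bounded clique-width. There all edges carry the same potential, so it suffices to count the labels within each class of vertices. The pliability condition of \cite{RWZ} also covers dense graphs with a common symmetric potential. As shown there, it fails already for tournaments, so it does not cover potentials that vary freely from pair to pair.

The remaining difficulty is weight that is spread over many length scales. For instance, take $n$ variables on a line, with arbitrary potentials of strength $1/|u-v|$. After deleting any one percent of the weight, both the treewidth and the threshold rank are $n^{\Omega(1)}$ (Section~\ref{sec:limits}). We know of no earlier polynomial time approximation scheme even for this model.

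\subsection{Contributions}

Let the variables be the vertices of a graph $G$. The potentials on the edges are arbitrary. The potential on any other pair $u,v$ is arbitrary subject to $|\psi_{uv}|\le J(d(u,v))$, where $J$ is non-increasing. Let $M$ be the total of the edge strengths and the values $J(d(u,v))$. We approximate $\log Z$ and MAP within $\eps M$ in three cases:
\begin{itemize}
\item[(a)] $G$ has low doubling dimension and $J$ is arbitrary (Theorem~\ref{thm:dd}).
\item[(b)] $G$ excludes a minor, with no degree bound, and $J$ decays no faster than a power law (Theorem~\ref{thm:minor}).
\item[(c)] $G$ is \emph{arbitrary}, $J$ decays no faster than a power law, and $J$ also bounds the edges (Theorem~\ref{thm:any}).
\end{itemize}
The MAP statements are in Theorem~\ref{thm:map}. The error is a relative error whenever the potentials are non-negative and their total strength is a constant fraction of $M$. Setting $J=0$ in (a) and (b) recovers the main theorems of \cite{JS}. Case (c) gives, for example, an approximation scheme for maximum cut with weights $d(u,v)^{-\alpha}$ in an arbitrary metric, for every fixed $\alpha\ge0$.

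Once the decomposition is built, the running time is $Cn^{1+\nu}$ for any fixed $\nu>0$, with $\log C$ polynomial in $1/\eps$. Certified bounds take time $Cn^{2+\nu}$. The gain is in the class of models. When $J=0$, Baker's method has a better constant than ours.

Our approach changes the target of the decomposition. Instead of small components, we ask for a matrix that dominates most of the strengths and has low rank across the cuts of a tree. Theorem~\ref{thm:general} shows that this is enough. Across such a cut, the effect of one side on the other is approximately described by a few additive statistics. The obstacle is that the tree has depth $\Theta(\log n)$. Carrying separate statistics for all ancestors of a node needs too many states. So does compressing them at every level, accurately enough for the errors to add up. We compress once in about $\log^{2/3}n$ levels, which leaves $n^{o(1)}$ states.

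Several ingredients are borrowed. The width we use is the real analogue of rank-width \cite{OS}. Compressing far fields along a hierarchy is the idea of the fast multipole method \cite{GR}. Dynamic programming over representatives is as in \cite{BTV}, and rounding along a shallow tree is as in \cite{Lampis}. Sampling and degree normalization come from the dense case \cite{AKK,FK,VKKV}. The random partitions are those of \cite{CKR,KPR}. Setting aside whatever is cut at too large a scale appears in \cite{CFS}.

\subsection{Outline}

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:decomp} defines our decompositions and constructs them in the three cases. Sections~\ref{sec:logz} and~\ref{sec:map} give the algorithms for $\log Z$ and MAP. Section~\ref{sec:limits} analyzes the example above. A reader interested only in the general algorithm can go from Section~\ref{ssec:def} directly to Section~\ref{sec:logz}.

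\section{Preliminaries}\label{sec:prelim}

This section collects the notation. Logarithms are natural unless a base is shown. Running times count operations on real numbers, and any potential can be looked up in unit time.

\subsection{Graphs}

Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices and shortest path metric $d$. Edges have unit length unless stated otherwise. Let $\bB(u,R)=\{v:d(u,v)\le R\}$. Diameters of vertex sets are measured in $d$. The graph has \emph{doubling dimension} at most $\rho$ if every ball is covered by $2^\rho$ balls of half its radius. We take $\rho\ge1$. The graph \emph{excludes} $\Gamma$ as a minor if no sequence of deletions and edge contractions turns it into $\Gamma$.

A sum $\sum_{uv}$ runs over unordered pairs of distinct vertices. For a symmetric non-negative matrix $W$, let $\|W\|=\sum_{uv}W_{uv}$. For disjoint $S,U\subset V$, let $W[S,U]$ be the corresponding submatrix and $W(S,U)$ the sum of its entries.

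\subsection{Markov random field}

Let $\Sigma$ be an alphabet of size $q\ge2$. A pair-wise MRF gives $x\in\Sigma^V$ a probability proportional to $\exp\cH(x)$, where
\[
\cH(x)=\sum_{v}\phi_v(x_v)+\sum_{uv}\psi_{uv}(x_u,x_v).
\]
The potentials are real valued, and we write $\psi_{vu}(\tau,\sigma)=\psi_{uv}(\sigma,\tau)$. The \emph{strength} of a pair is $w_{uv}=\max|\psi_{uv}|$.

A \emph{kernel} is a non-increasing function $J:(0,\infty)\to[0,\infty)$. It is \emph{$\alpha$-tempered} if
\[
J(R/\lambda)\le\lambda^\alpha J(R)\qquad\text{for all }R>0,\ \lambda\ge1 .
\]
Examples are $R^{-\alpha}$, $(1+R/R_0)^{-\alpha}$ and constants. The MRF has \emph{range $J$ over $G$} if $w_{uv}\le J(d(u,v))$ for all non-adjacent $u,v$. Both $G$ and $J$ are given to the algorithm. We put
\[
M_J=\sum_{uv}J(d(u,v)),\qquad M=M_J+\sum_{uv\in E}w_{uv}.
\]

\subsection{Log-partition function and MAP assignment}

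The partition function is $Z=\sum_x\exp\cH(x)$. A MAP assignment is a maximizer $x^*$ of $\cH$. We state errors in the additive form $\eps M$. The next lemma converts them to the relative form used in \cite{JS}.

\begin{lemma}\label{lem:rel}
If all potentials are non-negative, then $\log Z\ge\cH(x^*)\ge\|w\|/q^2$.
\end{lemma}
\begin{IEEEproof}
The first inequality is clear. For uniformly random $x$, each $\psi_{uv}(x_u,x_v)$ has mean at least $w_{uv}/q^2$.
\end{IEEEproof}

Thus, if $M\le c\|w\|$, an error $\eps M$ is a relative error of at most $cq^2\eps$. For $J=0$ we may take $c=1$.

\section{Graph decomposition}\label{sec:decomp}

We first define the structure used by the algorithms. We then build it from random hierarchical partitions of $G$.

\subsection{$(\eps,\Lambda,k)$ decomposition}\label{ssec:def}

Let $T$ be a rooted binary tree whose leaves are the vertices. Let $V_t$ be the set of leaves below a node $t$. An \emph{envelope of width $k$}, where $k\ge1$, is a pair $(W,T)$ with $W$ symmetric and non-negative such that
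\[
\operatorname{rank}W[V_t,V\setminus V_t]\le k\qquad\text{for every node }t.
\]
Its \emph{loss} is the strength that it fails to dominate:
\[
\loss(W)=\sum_{uv:\ w_{uv}>W_{uv}}w_{uv}.
\]
An \emph{$(\eps,\Lambda,k)$ decomposition} is a random envelope of width $k$ such that $\E[\loss(W)]\le\eps M$ and, always, $\|W\|\le\Lambda M$.

We store $W$ implicitly. Order the vertices from left to right in $T$. A \emph{prefix query} $(u,v)$ returns $\sum_{v'\le v,\,v'\ne u}W_{uv'}$.

A constant matrix has width $1$ on every tree, so dense models have envelopes of width $1$. Bounded treewidth is a special case too.

\begin{lemma}\label{lem:tw}
Suppose the non-zero entries of $W$ form a graph with a given tree decomposition of width $p$. Then there is a tree $T$, computable in time linear in the size of the decomposition, for which $(W,T)$ has width $p+1$.
\end{lemma}
\begin{IEEEproof}
Root the decomposition and attach each vertex as a leaf to the highest bag containing it. Discard empty subtrees and make the tree binary arbitrarily. Each $V_t$ then consists of some leaves attached to one bag $b$ and some entire child subtrees of $b$.

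Take an edge $uv$ with $u\in V_t$ and $v\notin V_t$. If $u\notin b$, then $u$ occurs only in one of those child subtrees. Hence $v$ occurs there too. The highest bag of $v$ lies outside that subtree, so $v\in b$. Therefore at most $p+1$ rows and columns cover the non-zero entries of $W[V_t,V\setminus V_t]$.
\end{IEEEproof}

\subsection{Hierarchical partitions}

For each integer $j$, let $\cP_j$ be a partition of $V$ into sets of diameter at most $2^j$, with $\cP_j=\{V\}$ for all large $j$. The \emph{level $i$ clusters} are the parts of the common refinement of all $\cP_j$ with $j\ge i$. For $u\ne v$, let $i(u,v)$ be the lowest level at which they share a cluster. Then $d(u,v)\le2^{i(u,v)}$.

Fix $\lambda\ge16$. Call a pair \emph{stretched} if $2^{i(u,v)}>\lambda d(u,v)$. Every pair is separated by $\cP_{i(u,v)-1}$. Hence, for random partitions,
\begin{equation}\label{eq:stretch}
\Pr[uv\text{ stretched}]\le\!\!\sum_{j:\,2^j>\lambda d(u,v)/2}\!\!\Pr[\cP_j\text{ separates }u,v].
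\end{equation}
Define
\[
W^J_{uv}=J\bigl(2^{i(u,v)}/\lambda\bigr).
\]
Call $T$ \emph{compatible} if it arises from the tree of clusters by joining the children of each cluster in some binary fashion.

\begin{lemma}\label{lem:WJ}
For every compatible $T$, the envelope $(W^J,T)$ has width $1$. For every pair, $W^J_{uv}\le J(d(u,v)/\lambda)$. For every pair that is not stretched, $W^J_{uv}\ge J(d(u,v))$.
\end{lemma}
\begin{IEEEproof}
Each $V_t$ is a union of children of one cluster. So for $u\in V_t$ and $v\notin V_t$, the level $i(u,v)$ does not depend on $u$. All rows of $W^J[V_t,V\setminus V_t]$ are therefore equal. The two inequalities hold because $J$ is non-increasing.
\end{IEEEproof}

Clusters are intervals in the order of $T$. Each row of $W^J$ thus splits into at most two intervals per level, and is constant on each. With $O(\log n)$ levels, a prefix query takes $O(\log n)$ time.

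We will use the following partition of Calinescu, Karloff and Rabani \cite{CKR}. Its input is $\Delta>0$ and a set $Y\subset V$ that meets every ball of radius $\Delta/8$.

\medskip\noindent\textsc{Partition}$(Y,\Delta)$\smallskip\hrule\smallskip
\begin{itemize}
\item[(1)] Order $Y$ uniformly at random, and draw $R$ uniformly from $[\Delta/4,\Delta/2]$.
\item[(2)] Assign each $u$ to the first point of $Y$ in $\bB(u,R)$. Vertices assigned to the same point form a part.
\end{itemize}
\smallskip\hrule\medskip

The parts have diameter at most $\Delta$. The next estimate is known \cite{FRT,MN}, and we include its short proof.

\begin{lemma}\label{lem:ckr}
If $d(u,v)\le\Delta/8$, then $u$ and $v$ are separated with probability at most
\[
\frac{8d(u,v)}{\Delta}\log\frac{|Y\cap\bB(u,\Delta)|}{|Y\cap\bB(u,\Delta/8)|}.
\]
\end{lemma}
\begin{IEEEproof}
Write $d=d(u,v)$ and $\theta(R)=\log|Y\cap\bB(u,R)|$. If the first point of $Y$ in $\bB(u,R+d)$ lies in $\bB(u,R-d)$, both vertices are assigned to it. So, given $R$, they are separated with probability at most
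\[
1-e^{\theta(R-d)-\theta(R+d)}\le\theta(R+d)-\theta(R-d).
\]
Since $\theta$ is non-decreasing, the integral of the right side over $[\Delta/4,\Delta/2]$ is at most $2d\,(\theta(\Delta)-\theta(\Delta/8))$. Divide by $\Delta/4$.
\end{IEEEproof}

\subsection{Low doubling-dimension graphs}

\begin{lemma}\label{lem:dd}
Let $G$ have doubling dimension at most $\rho$, and let the MRF have range $J$ over $G$ for any kernel $J$. For $\eps\in(0,1)$ there is an $(\eps,\Lambda,k)$ decomposition with $\Lambda,k\le(2\rho/\eps)^{O(\rho)}$. It is built in time $2^{O(\rho)}n\log n$ and answers prefix queries in time $O(\log n)$.
\end{lemma}
\begin{IEEEproof}
Let $Y$ be a maximal set with pairwise distances greater than $\Delta/8$. A ball of radius $\Delta$ is covered by $2^{4\rho}$ balls of radius $\Delta/16$, so it holds at most $2^{4\rho}$ points of $Y$. By Lemma~\ref{lem:ckr}, \textsc{Partition}$(Y,\Delta)$ satisfies
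\begin{equation}\label{eq:lip}
\Pr[u,v\text{ separated}]\le\beta\,d(u,v)/\Delta
\end{equation}
with $\beta=23\rho$. The bound is trivial when $d(u,v)>\Delta/8$.

Let $\lambda$ be the least power of two with $\lambda\ge\max\{16,8\beta/\eps\}$. Use this partition as $\cP_j$ for $\lambda\le2^j<n$. Use singletons for $2^j<\lambda$, and $\{V\}$ otherwise. Call the clusters of level $\log_2\lambda$ \emph{atoms}.

Only indices with $2^j\ge\lambda$ occur in (\ref{eq:stretch}). So each pair is stretched with probability at most $4\beta/\lambda\le\eps/2$. An edge that is not stretched lies inside an atom. Let $W^E$ equal $w$ on the edges inside atoms and $0$ elsewhere. Put $W=W^J+W^E$ and take any compatible $T$.

\emph{Loss.} Only stretched pairs can have $w_{uv}>W_{uv}$. Hence $\E[\loss(W)]\le\eps M/2$.

\emph{Width.} An atom is covered by $(2\lambda)^\rho$ balls of radius $1/2$, so it has at most that many vertices. Each $V_t$ is a union of atoms or a subset of one atom. Thus the width is at most $1+(2\lambda)^\rho$.

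\emph{Total weight.} Let $P(R)$ count the ordered pairs at distance at most $R$, including the pairs $(u,u)$. For $R>0$, take a maximal set of centers with pairwise distances greater than $R/2$. Assign each vertex to a center within distance $R/2$. The resulting cells $D$ satisfy $\sum_D|D|^2\le P(R)$.

Two vertices within distance $\lambda R$ have centers within distance $2\lambda R$. Each center has at most $(8\lambda)^\rho$ centers that close to it. Using $2|D||D'|\le|D|^2+|D'|^2$, we obtain
\[
P(\lambda R)\le(8\lambda)^\rho P(R),
\]
which also holds for $R=0$.

We may set $J=J(1)$ on $[0,1]$, as this changes neither $M$ nor $W$. On any finite set of arguments, $J$ is a non-negative combination of indicators of intervals $[0,R]$. Therefore
\[
2\|W^J\|\le2\sum_{uv}J(d(u,v)/\lambda)\le(8\lambda)^\rho\bigl(nJ(1)+2M_J\bigr).
\]
Since $G$ is connected, $nJ(1)\le2M_J$. So $\Lambda=2(8\lambda)^\rho$ suffices.

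\emph{Time.} At each of the $O(\log n)$ scales, $Y$ and the partition are found by breadth-first searches from the points of $Y$. Each vertex is visited $2^{O(\rho)}$ times and has degree less than $2^\rho$. The rows of $W^E$ are stored as sorted lists with their prefix sums.
\end{IEEEproof}

\subsection{Minor-excluded graphs}

We use three known results. In the first two, $G$ excludes a fixed minor $\Gamma$.
\begin{itemize}
\item For every $\Delta$, one can sample in linear time a partition into sets of diameter at most $\Delta$ that satisfies (\ref{eq:lip}), with $\beta$ depending only on $\Gamma$ \cite{KPR}.
\item For every integer $p\ge1$, one can split $E$ in polynomial time into $p+1$ classes so that deleting any one class leaves treewidth $O_\Gamma(p)$ \cite{DHK}.
\item In a graph of treewidth $p$, a tree decomposition of width $O(p)$ can be found in time $2^{O(p)}n$ \cite{BDD}.
\end{itemize}

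\begin{lemma}\label{lem:minor}
Let $G$ exclude $\Gamma$, and let the MRF have range $J$ over $G$ with $J$ $\alpha$-tempered. For $\eps\in(0,1)$ there is an $(\eps,(c/\eps)^\alpha,c/\eps)$ decomposition, where $c\ge2$ depends only on $\Gamma$. It answers prefix queries in time $O(\log n)$. For fixed $\eps$ and $\Gamma$ it is built in polynomial time, and in time $O(n\log n)$ if the degrees are bounded.
\end{lemma}
\begin{IEEEproof}
Define $\lambda$, the hierarchy and the atoms as in Lemma~\ref{lem:dd}, using the partitions of \cite{KPR}. In the subgraph induced by each atom, apply \cite{DHK} with $p=\lceil2/\eps\rceil$ and discard the class of least total strength. Let $W^E$ equal $w$ on the remaining edges inside atoms and $0$ elsewhere. Put $W=W^J+W^E$.

The stretched pairs contribute at most $\eps M/2$ to the expected loss, and so do the discarded classes. Choose a compatible $T$ that joins the vertices of each atom as in Lemma~\ref{lem:tw}. The width is then $1+O_\Gamma(p)$. By Lemma~\ref{lem:WJ} and temperedness, $\|W\|\le\lambda^\alpha M$.

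If the degrees are bounded, then so are the sizes of the atoms. The work inside each atom then takes constant time.
\end{IEEEproof}

\subsection{Arbitrary graphs}

In a general graph, (\ref{eq:lip}) can require $\beta=\Omega(\log n)$. But by Lemma~\ref{lem:ckr}, a pair is likely to be cut only where balls grow quickly. For a tempered kernel, such pairs are outweighed by the more distant ones. The next proof makes this precise, and $\alpha$ takes the place of the dimension.

\begin{lemma}\label{lem:any}
Let $G$ be any connected graph with edge lengths in $[1,n^{O(1)}]$. Let $J$ be $\alpha$-tempered, and suppose $w_{uv}\le J(d(u,v))$ for all pairs. For $\eps\in(0,1)$, put $\lambda=(32(1+\alpha)/\eps)^2$. Then there is an $(\eps,\lambda^\alpha,1)$ decomposition. It is built in expected time $O(|E|\log^3n)$ and answers prefix queries in time $O(\log n)$.
\end{lemma}

The proof uses the following Claim.

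\begin{claim}\label{cl:growth}
Fix $u$ and $\mu\ge1$, and write $d_v=d(u,v)$. Then
\[
\sum_{v\ne u}J(d_v)\log\frac{|\bB(u,\mu d_v)|}{|\bB(u,d_v)|}\le(1+\alpha\log\mu)\sum_{v\ne u}J(d_v).
\]
\end{claim}
\begin{IEEEproof}
List the vertices as $u=v_1,v_2,\dots,v_n$ by distance from $u$. For $j\ge2$ and $y\in(j-1,j]$, let $a(y)=J(d_{v_j})$. Then $\int_1^na=\sum_{v\ne u}J(d_v)$.

For such $y$ we have $y\le|\bB(u,d_{v_j})|$. So the logarithm in the term of $v_j$ is at most $\int dy'/y'$, taken over $y\le y'\le|\bB(u,\mu d_{v_j})|$. Every $y'$ in this range has $a(y')\ge J(\mu d_{v_j})\ge\mu^{-\alpha}a(y)$. The left side of the Claim is thus at most
\[
\iint_{y\le y',\ a(y)\le\mu^\alpha a(y')}\frac{a(y)}{y'}\,dy\,dy'.
\]
The part with $y'\le\mu^\alpha y$ is at most $\alpha\log\mu\int a$, by integrating over $y'$ first. On the remaining part, $y<\mu^{-\alpha}y'$ and the integrand is at most $\mu^\alpha a(y')/y'$. Integrating over $y$ first bounds it by $\int a$.
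\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:any}]
Let $\cP_j$ be \textsc{Partition}$(V,2^j)$ when $2^j$ lies between $1$ and the total edge length. Use singletons below this range and $\{V\}$ above it. Take $W=W^J$ and any compatible $T$. By Lemma~\ref{lem:WJ}, the width is $1$ and $\|W\|\le\lambda^\alpha M_J$. Only stretched pairs contribute to the loss.

Let $d=d(u,v)$. Number the indices $j$ in (\ref{eq:stretch}) by $s=0,1,\dots$, so that $2^{s-1}\lambda d<2^j\le2^s\lambda d$. As $\lambda\ge16$, we have $d\le2^j/8$. Lemma~\ref{lem:ckr} gives
\[
\Pr[uv\text{ stretched}]\le\sum_{s\ge0}\frac{16}{2^s\lambda}\log\frac{|\bB(u,2^s\lambda d)|}{|\bB(u,d)|}.
\]
Multiply by $J(d)$, sum over ordered pairs, and apply Claim~\ref{cl:growth}:
\begin{align*}
\E[\loss(W)]&\le M_J\sum_{s\ge0}\frac{16}{2^s\lambda}\bigl(1+\alpha\log(2^s\lambda)\bigr)\\
&=\frac{32\,(1+\alpha\log2\lambda)}{\lambda}M_J\le\eps M_J.
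\end{align*}
The last step uses $1\le\log2\lambda\le\sqrt\lambda$.

There are $O(\log n)$ scales. Mendel and Schwob \cite{MS} sample \textsc{Partition}$(V,\Delta)$ in expected time $O(|E|\log n+n\log^2n)$.
\end{IEEEproof}

The bound on the edge lengths only limits the number of scales. For arbitrary positive lengths, the times grow by at most a factor logarithmic in the ratio of the largest length to the smallest.

\section{Approximate $\log Z$}\label{sec:logz}

We now show that an envelope of small width suffices for inference. The algorithm replaces $\cH$ by a function $\widetilde\cH$ that is close to it at \emph{every} assignment and can be summed exactly. It has two modes. The \emph{certified} mode is deterministic and reads all potentials. The \emph{sampled} mode reads only a few of them.

\subsection{Some preliminaries}

First, the tree can be made shallow. The next lemma is the real version of a result of Courcelle and Kant\'e \cite{CK}. It is proved in the Appendix.

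\begin{lemma}\label{lem:balance}
If $(W,T)$ has width $k$, one can find in time $O(n\log n)$ a tree $T'$ of height $O(\log n)$ such that $(W,T')$ has width $2k$. The leaf set of each node of $T'$ is a union of at most two intervals in the order of $T$.
\end{lemma}

Next we compress the interaction across one cut. In the rest of this subsection, $S$ and $U$ are disjoint, $W[S,U]$ has rank at most $k$, and $|\psi_{uv}|\le W_{uv}$ on $S\times U$. Put $\omega=W(S,U)$. For $x\in\Sigma^S$ and $z\in\Sigma^U$, let
\[
\psi(x,z)=\sum_{u\in S,\,v\in U}\psi_{uv}(x_u,z_v).
\]
A \emph{sketch} of $(S,U)$ with dimension $r$ and error $e\ge0$ is a family of vectors $f_u(\sigma)\in\R^r$, for $u\in S$ and $\sigma\in\Sigma$, with two properties. Writing $F(x)=\sum_uf_u(x_u)$, we require
\begin{equation}\label{eq:sk1}
|\psi(x,z)-\psi(x',z)|\le\omega\bigl(\|F(x)-F(x')\|_\infty+e\bigr)
\end{equation}
for all $x,x',z$. For every coordinate $j$, we also require
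\begin{equation}\label{eq:sk2}
\sum_{u\in S}\max_\sigma|f_u(\sigma)_j|\le r.
\end{equation}

\begin{lemma}\label{lem:sketch}
For $\eta\in(0,1)$, sketches of dimension $r=O(q^5k/\eta^2)$ can be built in either of two ways:
\begin{itemize}
\item[(a)] deterministically, with $e\le\eta$, in time $O(q^2r|S||U|)$;
\item[(b)] randomly, with $\E[e]\le\eta$, using $O(qr|S|)$ operations and lookups, together with at most $r$ independent samples of $v\in U$ with probability $W(S,v)/\omega$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
If $\omega=0$, take all vectors to be zero. Otherwise let $\pi_u=W(u,U)/\omega$ for $u\in S$ and $\pi_v=W(S,v)/\omega$ for $v\in U$. Ignore vertices with $\pi=0$.

By the Cauchy--Schwarz inequality, the matrix with entries $W_{uv}/(\omega\sqrt{\pi_u\pi_v})$ has operator norm at most $1$. Its rank is at most $k$. Hence
\begin{equation}\label{eq:frob}
\sum_{u\in S,\,v\in U}\frac{W_{uv}^2}{\omega^2\pi_u\pi_v}\le k.
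\end{equation}

\emph{Proof of (a).} Let $A$ have rows $(v,\tau)$, columns $(u,\sigma)$ and entries $\psi_{uv}(\sigma,\tau)/(\omega\sqrt{\pi_u\pi_v})$. By (\ref{eq:frob}), $\|A\|_F^2\le q^2k$. Encode $x$ by the unit vector $\xi(x)$ with entries $\sqrt{\pi_u}\,\mathbf 1[x_u=\sigma]$, and encode $z$ in the same way. Then $\psi(x,z)=\omega\langle\xi(z),A\xi(x)\rangle$.

For even $r$, Liberty's algorithm \cite{Liberty} uses $O(r)$ operations per entry of $A$. It returns a matrix $B$ with $r$ rows such that, for all $y$,
\[
0\le\|Ay\|_2^2-\|By\|_2^2\le\frac{2\|A\|_F^2}{r}\,\|y\|_2^2 .
\]
Take $r=2\lceil2q^2k/\eta^2\rceil$. Let $f_u(\sigma)$ be $\sqrt{r\pi_u}$ times column $(u,\sigma)$ of $B$.

For $y=\xi(x)-\xi(x')$ we have $\|y\|_2^2\le2$. Therefore
\[
\|Ay\|_2\le\|By\|_2+\eta\le\|F(x)-F(x')\|_\infty+\eta,
\]
which gives (\ref{eq:sk1}). By Cauchy--Schwarz, the sum in (\ref{eq:sk2}) is at most $\sqrt r\,\|B\|_F\le\sqrt r\,\|A\|_F\le r$.

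\emph{Proof of (b).} Define the normalized field on $v$ by
\[
\chi_{v,\tau}(x)=\sum_{u\in S}\psi_{uv}(x_u,\tau)\big/W(S,v).
\]
Draw $m=\lceil16q^4k/\eta^2\rceil$ samples $v_1,\dots,v_m$. Let $F(x)$ have the $r=qm$ coordinates $q\,\chi_{v_i,\tau}(x)$, with $f_u$ collecting the terms that involve $u$. The sum in (\ref{eq:sk2}) is at most $q\le r$.

Write $D_{v,\tau}=|\chi_{v,\tau}(x)-\chi_{v,\tau}(x')|$, and let
\[
e_\tau=\max_{x,x'}\Bigl(\sum_{v\in U}\pi_vD_{v,\tau}-\frac1m\sum_{i}D_{v_i,\tau}\Bigr)\ge0 .
\]
We have $|\psi(x,z)-\psi(x',z)|\le\omega\sum_\tau\sum_v\pi_vD_{v,\tau}$. So (\ref{eq:sk1}) holds with $e=\sum_\tau e_\tau$.

Let $\zeta_i$ be independent uniform signs. Symmetrization \cite[Lemma 26.2]{SB} bounds $\E[e_\tau]$ by $2\E\max_{x,x'}\frac1m\sum_i\zeta_iD_{v_i,\tau}$. The contraction lemma \cite[Lemma 26.9]{SB} says that applying a $1$-Lipschitz function to each term cannot increase such an expected maximum. We may thus drop the absolute value in $D_{v_i,\tau}$. This gives
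\begin{align*}
\E[e_\tau]&\le4\,\E\max_x\frac1m\sum_i\zeta_i\chi_{v_i,\tau}(x)\\
&\le4\sum_{u,\sigma}\E\Bigl|\frac1m\sum_i\zeta_i\frac{\psi_{uv_i}(\sigma,\tau)}{\omega\pi_{v_i}}\Bigr|\\
&\le\frac{4q}{\sqrt m}\sum_u\Bigl(\sum_v\frac{W_{uv}^2}{\omega^2\pi_v}\Bigr)^{1/2}
\le4q\sqrt{k/m}.
\end{align*}
The third step bounds a first moment by a second moment. The last uses Cauchy--Schwarz with the weights $\pi_u$, and (\ref{eq:frob}). Summing over $\tau$ gives $\E[e]\le\eta$.
\end{IEEEproof}

\subsection{Algorithm}

We write $t',t''$ for the children of an internal node $t$. The root has depth $0$.

\medskip\noindent\LOGP$(W,T,\delta)$\smallskip\hrule\smallskip
\begin{itemize}
\item[(0)] Whenever a potential with $w_{uv}>W_{uv}$ is read, treat it as zero.

\item[(1)] Replace $T$ by the tree of Lemma~\ref{lem:balance}, of height $h$. Put
\[
g=\lceil h^{1/3}\rceil,\quad L=g^2,\quad\eta_1=\delta/10,\quad\eta_2=\eta_1/g.
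\]
Call an internal node an \emph{anchor} if $L$ divides its depth.

\item[(2)] For each internal node $s$, build a sketch $F_s$ of $(V_s,U_s)$. If $s$ is an anchor, use $U_s=V\setminus V_s$ and $\eta=\eta_2$. Otherwise let $U_s$ be the leaf set of the sibling of $s$, and use $\eta=\eta_1$. The certified mode uses Lemma~\ref{lem:sketch}(a), and the sampled mode uses (b). Let $r_s$ be the dimension of $F_s$.

\item[(3)] For internal $t$, define the \emph{signature} of $y\in\Sigma^{V_t}$ as follows. Consider each $s$ on the path from $t$ to the nearest anchor at or above $t$, both ends included. For each coordinate $j$ of $F_s$, whose vectors we denote by $f_u$, let $c=\sum_{u\in V_t}\max_\sigma|f_u(\sigma)_j|$. If $c>0$, record
\[
\Bigl\lfloor\frac{Lr_s}{\eta_2\,c}\sum_{u\in V_t}f_u(y_u)_j\Bigr\rfloor .
\]

\item[(4)] Build sets of \emph{representatives} $\cR_t\subset\Sigma^{V_t}$ from the leaves up. At a leaf, $\cR_t=\Sigma$. At an internal node, group the assignments in $\cR_{t'}\times\cR_{t''}$ by signature and keep the first of each group. Let $\operatorname{rep}_t(y',y'')$ be the one kept from the group of $(y',y'')$.

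\item[(5)] Define $\tilde\psi_t$ on $\cR_{t'}\times\cR_{t''}$. In the certified mode, $\tilde\psi_t=\psi$. In the sampled mode, let $\omega'_t=W(V_{t'},V_{t''})$ and draw
\[
m_t=\bigl\lceil2\eta_1^{-2}\log(2|\cR_{t'}||\cR_{t''}|)\bigr\rceil
\]
fresh independent pairs $(u,v)\in V_{t'}\times V_{t''}$ with probabilities $W_{uv}/\omega'_t$. Let $\tilde\psi_t(y',y'')$ be the sample mean of $\omega'_t\,\psi_{uv}(y'_u,y''_v)/W_{uv}$. It is zero if $\omega'_t=0$.

\item[(6)] At the leaf $v$, set $Z_v(\sigma)=e^{\phi_v(\sigma)}$. At an internal node, set
\[
Z_t(y)=\!\!\sum_{\operatorname{rep}_t(y',y'')=y}\!\!Z_{t'}(y')Z_{t''}(y'')\,e^{\tilde\psi_t(y',y'')}.
\]

\item[(7)] Output $\log\widetilde Z$, where $\widetilde Z=\sum_yZ_{\rm root}(y)$. In the certified mode, also output the two bounds
\[
\log\widetilde Z\pm\bigl(\loss(W)+\delta\|W\|\bigr).
\]
\end{itemize}
\smallskip\hrule\medskip

In words, each node passes to its parent a table indexed by a short list of actual assignments. Every other assignment is replaced by a listed one that acts on the rest of the model in nearly the same way.

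For $x\in\Sigma^V$, define $x^t=x_v$ when $t$ is the leaf $v$, and $x^t=\operatorname{rep}_t(x^{t'},x^{t''})$ when $t$ is internal. Put
\[
\widetilde\cH(x)=\sum_v\phi_v(x_v)+\sum_{t\text{ internal}}\tilde\psi_t(x^{t'},x^{t''}).
\]
By induction on $t$, the entry $Z_t(y)$ sums the exponential of the terms in the subtree of $t$, over all assignments of $V_t$ with $x^t=y$. Hence $\widetilde Z=\sum_x\exp\widetilde\cH(x)$. Setting $\dev=\max_x|\widetilde\cH(x)-\cH(x)|$, we get
\begin{equation}\label{eq:dev}
|\log\widetilde Z-\log Z|\le\dev .
\end{equation}

\subsection{Analysis of \LOGP: General envelope}

\begin{theorem}\label{thm:general}
Consider any pair-wise MRF and any envelope $(W,T)$ of width $k$. Let $\delta\in(0,1)$ and $\nu>0$. Put $\kappa=q^5k/\delta^2$. For some $C=\exp(O_\nu(\kappa^4))$, the following hold.
\begin{itemize}
\item[(a)] In the certified mode, $\dev\le\loss(W)+\delta\|W\|$, and the running time is $Cn^{2+\nu}$.
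\item[(b)] In the sampled mode, $\E[\dev]\le\loss(W)+\delta\|W\|$, and the algorithm uses $Cn^{1+\nu}$ operations and prefix queries.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Step (0) changes $\cH$ by at most $\loss(W)$ at every assignment. So we assume $|\psi_{uv}|\le W_{uv}$ for all pairs, and bound the remaining error by $\delta\|W\|$. Let $e_s$ be the error of $F_s$, and let $\omega_s=W(V_s,U_s)$.

Fix $x$. For $i\ge0$, let $X^i\in\Sigma^V$ equal $x^t$ on $V_t$ for every node $t$ of depth $i$, and equal $x$ elsewhere. Since $gL\ge h$, we have $X^{gL}=x$. We write $X^i_s$ for the restriction of $X^i$ to $V_s$.

\emph{Rounding error.} Let $i$ be a multiple of $L$, and let $s$ be an internal node with depth in $[i,i+L)$. We claim that
\begin{equation}\label{eq:round}
\|F_s(x^s)-F_s(X^{i+L}_s)\|_\infty\le\eta_2 .
\end{equation}
We pass from $X^{i+L}_s$ to $x^s$ in at most $L$ steps of the form $X^{l+1}_s\to X^l_s$. Such a step applies $\operatorname{rep}_t$ at the internal nodes $t$ of depth $l$ in the subtree of $s$.

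The signature at each such $t$ includes $F_s$. So $\operatorname{rep}_t$ moves a given coordinate of $F_s$ by at most $\eta_2c/(Lr_s)$, with $c$ as in step (3). The sets $V_t$ are disjoint, so by (\ref{eq:sk2}) these values $c$ add up to at most $r_s$. Each step thus contributes at most $\eta_2/L$, and (\ref{eq:round}) follows.

\emph{Replacement error.} Let $\Psi_i(X)$ be the sum of $\psi_{uv}(X_u,X_v)$ over the pairs whose lowest common ancestor has depth less than $i$. Define
\[
\Phi_i=\Psi_i(X^i)+\sum_{t:\ \operatorname{depth}(t)\ge i}\psi(x^{t'},x^{t''}),
\]
where $t$ ranges over internal nodes. Then $\Phi_{gL}$ is the pair-wise part of $\cH(x)$. Also, $\Phi_0$ is the pair-wise part of $\widetilde\cH(x)$ with $\psi$ in place of $\tilde\psi_t$.

For $i\in\{0,L,\dots,(g-1)L\}$ and $X=X^{i+L}$, we have
\begin{multline*}
\Phi_i-\Phi_{i+L}=\bigl[\Psi_i(X^i)-\Psi_i(X)\bigr]\\
+\sum_{i\le\operatorname{depth}(t)<i+L}\bigl[\psi(x^{t'},x^{t''})-\psi(X_{t'},X_{t''})\bigr].
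\end{multline*}
For the first bracket, turn $X$ into $X^i$ one anchor $s$ of depth $i$ at a time. The pairs counted in $\Psi_i$ that meet $V_s$ are exactly those between $V_s$ and $U_s=V\setminus V_s$. By (\ref{eq:sk1}) and (\ref{eq:round}), the change is at most $\omega_s(\eta_2+e_s)$, whatever the current assignment on $U_s$ is.

For a bracket in the sum, change one child $s$ of $t$ at a time. If $s$ is a leaf or has depth $i+L$, then $x^s=X_s$ and nothing changes. Otherwise $s$ is internal and is not an anchor, so $U_s$ is the leaf set of its sibling. The change is again at most $\omega_s(\eta_2+e_s)$.

Each internal node is charged once in this way. Therefore
\begin{equation}\label{eq:total}
\dev\le\sum_s\omega_s(\eta_2+e_s)+\sum_t\max|\tilde\psi_t-\psi|,
\end{equation}
where the maximum is over $\cR_{t'}\times\cR_{t''}$.

The anchors of one depth have disjoint leaf sets, so their values $\omega_s$ add up to at most $2\|W\|$. There are at most $g$ such depths. Every pair has exactly one lowest common ancestor. So $\sum_t\omega'_t=\|W\|$, and the values $\omega_s$ of the non-anchors add up to at most $2\|W\|$. By Lemma~\ref{lem:sketch}, the first sum in (\ref{eq:total}) is at most
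\[
\bigl(2g\cdot2\eta_2+2\cdot2\eta_1\bigr)\|W\|=0.8\,\delta\|W\|.
\]
This holds always in the certified mode, and in expectation in the sampled mode.

The second sum vanishes in the certified mode. In the sampled mode, condition on the sketches, which determine the representatives. Each $\tilde\psi_t(y',y'')$ is then a mean of $m_t$ independent variables in $[-\omega'_t,\omega'_t]$, each with expectation $\psi(y',y'')$. Hoeffding's lemma gives
\[
\E\max|\tilde\psi_t-\psi|\le\omega'_t\sqrt{\frac{2\log(2|\cR_{t'}||\cR_{t''}|)}{m_t}}\le\eta_1\omega'_t .
\]
These terms add up to at most $0.1\,\delta\|W\|$. This proves both error bounds.

\emph{Number of representatives.} A signature involves at most $L-1$ sketches of dimension $O(\kappa)$ and one of dimension $O(\kappa g^2)$. So it has $O(\kappa h^{2/3})$ entries. Each entry is an integer of absolute value at most $Lr_s/\eta_2+1=(\kappa h)^{O(1)}$. Hence $N=\max_t|\cR_t|$ satisfies
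\[
\log N=O\bigl(\kappa h^{2/3}\log(\kappa h)\bigr)=O\bigl(\kappa^{16/15}h^{11/15}\bigr).
\]
Apply Young's inequality with exponents $15/4$ and $15/11$, and recall that $h=O(\log n)$. We obtain
\[
\log N\le O_\nu(\kappa^4)+(\nu/3)\log n .
\]

\emph{Running time.} Since $\sum_t|V_t|\le(h+1)n$, steps (3), (4) and (6) take time $N^2n\,(\kappa\log n)^{O(1)}$. In the certified mode, the sketches take time $n^2(\kappa\log n)^{O(1)}$ and step (5) takes $O(N^2n^2)$.

In the sampled mode we must draw pairs from $S\times U$ with probability proportional to $W_{uv}$. By Lemma~\ref{lem:balance}, $U$ is a union of at most three intervals in the original order. So $O(|S|)$ prefix queries give all the row sums $W(u,U)$. We draw $u$ in proportion to them, and then $v$ by binary search with prefix queries. The second vertex of such a pair has the distribution needed in Lemma~\ref{lem:sketch}(b). Thus steps (2) and (5) take $N^2n\,(\kappa\log n)^{O(1)}$ operations and queries. The bound on $N$ completes the proof.
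\end{IEEEproof}

Theorem~\ref{thm:general} also applies without any geometry. Suppose the potentials lie on the edges of a graph of bounded rank-width (equivalently, bounded clique-width) and have strength at most $1$. A tree whose cuts have rank $k=O(1)$ over $GF(2)$ can be found in polynomial time \cite{OS}. Each cut matrix then has at most $2^k$ distinct rows, so the adjacency matrix is an envelope of width $2^k$. We obtain error $\eps|E|$ with arbitrary potentials on the edges.

\subsection{Analysis of \LOGP: Low doubling-dimension $G$}

In the next three theorems, $\eps\in(0,1)$ and $\nu>0$, and implied constants may depend on $\nu$. Say that \LOGP\ is \emph{$\eps$-accurate with constant $C$} if, once the decomposition is built, both of the following hold:
\begin{itemize}
\item The sampled mode takes time $Cn^{1+\nu}$, and
\[
\E|\log\widetilde Z-\log Z|\le\eps M .
\]
\item The certified mode takes time $Cn^{2+\nu}$. Its two bounds always enclose $\log Z$, and their expected difference is at most $\eps M$.
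\end{itemize}
Given an $(\eps/4,\Lambda,k)$ decomposition with $\Lambda\ge1$, we run the algorithm with $\delta=\eps/(4\Lambda)$. Then
\begin{equation}\label{eq:half}
\E\bigl[\loss(W)+\delta\|W\|\bigr]\le\eps M/2 .
\end{equation}
Suppose prefix queries take time $O(\log n)$. By (\ref{eq:dev}) and Theorem~\ref{thm:general} with $\nu/2$ in place of $\nu$, the algorithm is $\eps$-accurate with
\begin{equation}\label{eq:C}
\log C=O\bigl((q^5k\Lambda^2/\eps^2)^4\bigr).
\end{equation}

\begin{theorem}\label{thm:dd}
Let $G$ have doubling dimension at most $\rho$. Let the MRF have range $J$ over $G$, for any kernel $J$. Then \LOGP\ is $\eps$-accurate with
\[
\log C=q^{O(1)}(2\rho/\eps)^{O(\rho)}.
\]
The decomposition is built in time $2^{O(\rho)}n\log n$.
\end{theorem}
\begin{IEEEproof}
Combine Lemma~\ref{lem:dd} with (\ref{eq:C}).
\end{IEEEproof}

\subsection{Analysis of \LOGP: Minor-excluded $G$}

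\begin{theorem}\label{thm:minor}
Let $G$ exclude a fixed minor $\Gamma$. Let the MRF have range $J$ over $G$, with $J$ $\alpha$-tempered. Then \LOGP\ is $\eps$-accurate with
\[
\log C=q^{O(1)}(c/\eps)^{O(1+\alpha)},
\]
where $c$ depends only on $\Gamma$. For fixed $\eps$ and $\Gamma$, the decomposition is built in polynomial time, and in time $O(n\log n)$ if the degrees are bounded.
\end{theorem}
\begin{IEEEproof}
Combine Lemma~\ref{lem:minor} with (\ref{eq:C}).
\end{IEEEproof}

The setting of \cite{JS} is the case $J=0$ with bounded degrees. There, a single partition of diameter $\lambda$ suffices, $W$ vanishes between atoms, and atoms have bounded size. Running the certified mode on each atom separately takes time $O(n)$. By Lemma~\ref{lem:rel}, the error is relative. So in that case we recover their guarantee, including its linear running time.

\subsection{Analysis of \LOGP: Arbitrary $G$}

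\begin{theorem}\label{thm:any}
Let $G$ be any connected graph with edge lengths in $[1,n^{O(1)}]$. Suppose $w_{uv}\le J(d(u,v))$ for all pairs, with $J$ $\alpha$-tempered. Then \LOGP\ is $\eps$-accurate with
\[
\log C=q^{O(1)}\bigl((2+\alpha)/\eps\bigr)^{O(1+\alpha)}.
\]
The decomposition is built in expected time $O(|E|\log^3n)$.
\end{theorem}
\begin{IEEEproof}
Combine Lemma~\ref{lem:any} with (\ref{eq:C}).
\end{IEEEproof}

Every finite metric is the metric of a complete graph with edge lengths. So, by the remark after Lemma~\ref{lem:any}, the result applies to all of them.

\section{Approximate MAP}\label{sec:map}

The algorithm for MAP maximizes the same function $\widetilde\cH$.

\medskip\noindent\MODE$(W,T,\delta)$\smallskip\hrule\smallskip
\begin{itemize}
\item[(1)] Run steps (0)--(5) of \LOGP.
\item[(2)] Run step (6) with a maximum in place of the sum, and store a maximizing pair for each entry.
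\item[(3)] Follow the stored pairs down from the largest entry at the root. Output the labels $\hat x$ reached at the leaves.
\end{itemize}
\smallskip\hrule\medskip

\begin{theorem}\label{thm:map}
For any MRF and any envelope, \MODE\ has the running times of Theorem~\ref{thm:general} and returns $\hat x$ with
\[
\cH(x^*)-\cH(\hat x)\le2\dev .
\]
In the settings of Theorems~\ref{thm:dd}, \ref{thm:minor} and \ref{thm:any}, its sampled mode achieves
\[
\E\bigl[\cH(x^*)-\cH(\hat x)\bigr]\le\eps M
\]
in time $Cn^{1+\nu}$, with the same constants and decompositions.
\end{theorem}
\begin{IEEEproof}
The induction that gave $\widetilde Z=\sum_x\exp\widetilde\cH(x)$ now shows that $\hat x$ maximizes $\widetilde\cH$. Hence
\[
\cH(\hat x)\ge\widetilde\cH(\hat x)-\dev\ge\widetilde\cH(x^*)-\dev\ge\cH(x^*)-2\dev .
\]
The second statement follows from Theorem~\ref{thm:general} and (\ref{eq:half}).
\end{IEEEproof}

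In particular, fix $q$ and $\alpha$, and consider any binary constraints over $\Sigma$, one for each pair of points of a metric space, with weights $d(u,v)^{-\alpha}$. If each constraint is satisfiable on its own, then $M\le2\|w\|$. By Lemma~\ref{lem:rel}, Theorem~\ref{thm:map} is then a randomized approximation scheme for the maximum satisfied weight.

\section{A model that is neither sparse nor dense}\label{sec:limits}

Let $G$ be the path on $\{1,\dots,n\}$, and let $w_{uv}=1/|u-v|$. All of Theorems~\ref{thm:dd}--\ref{thm:map} apply, and $M=(1+o(1))\|w\|$. The next lemma shows that bounded treewidth and low threshold rank do not cover this model. This remains true if one first deletes a small fraction of the weight and treats the components separately.

\begin{lemma}\label{lem:chain}
Let $n$ be large, and delete any set of pairs of total weight at most $\|w\|/100$. Then the remaining graph has treewidth at least $n^{0.4}$. Moreover, the normalized weighted adjacency matrix of some component has at least $n^{0.4}/6$ eigenvalues that are at least $1/5$.
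\end{lemma}
\begin{IEEEproof}
We have $\|w\|=(1+o(1))n\log n$. The weight from a vertex to any $p\ge1$ others is at most $2(1+\log p)$. A graph of treewidth $p$ can be ordered so that each vertex has at most $p$ earlier neighbors. Its weight is therefore at most $2n(1+\log p)$, which gives the first claim.

Call a component \emph{large} if it has at least $n^{0.9}$ vertices. Suppose a fraction $\theta$ of the vertices lie in other components. Summing weighted degrees gives $0.99\le1-0.1\theta+o(1)$, so $\theta\le0.1+o(1)$. Those components carry at most $(0.09+o(1))\|w\|$. Hence the large components miss at most $(0.1+o(1))\|w\|$.

Cut the path into consecutive intervals $I$ of $\lceil\sqrt n\rceil$ vertices, the last possibly shorter. Pairs inside intervals have total weight $(1/2-o(1))\|w\|$. Of this, at least $(0.4-o(1))\|w\|$ survives in large components.

Let $A$ and $D$ be the weighted adjacency and degree matrices of the union of the large components. The non-zero vectors $D^{1/2}\mathbf 1_I$ are orthogonal. The Rayleigh quotient of $D^{-1/2}AD^{-1/2}$ at such a vector is at least the surviving weight inside $I$ divided by $\lceil\sqrt n\rceil(1+\log n)$. These quotients add up to at least $(0.4-o(1))\sqrt n$.

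By Ky Fan's inequality, at most $\lceil\sqrt n\rceil$ of the top eigenvalues have at least this sum. No eigenvalue exceeds $1$, so at least $(0.2-o(1))\sqrt n$ of them are at least $1/5$. There are at most $n^{0.1}$ large components, and the second claim follows.
\end{IEEEproof}

The constant in Theorem~\ref{thm:any} must grow quickly with $\alpha$. Given a cubic graph, put distance $1$ on its edges and $2$ on all other pairs, and take $J(R)=R^{-\alpha}$ with $\alpha=\log_2n$. The maximum cut problem of the cubic graph then has $M\le4n$ and optimum at least $3n/4$. This problem is APX-hard \cite{AK}. So, for small fixed $\eps$, the constant cannot be $2^{O(\alpha)}$ unless $\mathrm{NP}\subset\mathrm{BPP}$.

\section{Conclusion}

We have extended the approximation schemes for MRFs on low doubling-dimension and minor-excluded graphs to interactions between all pairs of variables. When all strengths obey a power law, the assumption on the graph can be dropped. The common reason is that the strengths, after a small loss, are dominated by a matrix of low rank across the cuts of a tree.

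Three questions remain. We do not know whether the factor $n^\nu$ can be removed when $J\ne0$. We do not know whether Theorem~\ref{thm:minor} holds for every non-increasing kernel. Finally, we have made no attempt to optimize the power of $1/\eps$ in $\log C$.

\begin{thebibliography}{99}
\bibitem{JS} K. Jung and D. Shah, ``Local approximate inference algorithms,'' arXiv:cs/0610111, 2006.
\bibitem{Baker} B. S. Baker, ``Approximation algorithms for NP-complete problems on planar graphs,'' \emph{J. ACM}, vol. 41, 1994.
\bibitem{DHK} E. D. Demaine, M. Hajiaghayi, and K. Kawarabayashi, ``Algorithmic graph minor theory: Decomposition, approximation, and coloring,'' \emph{FOCS}, 2005.
\bibitem{BBT} N. Bansal, S. Bravyi, and B. M. Terhal, ``Classical approximation schemes for the ground-state energy of quantum and classical Ising spin Hamiltonians on planar graphs,'' arXiv:0705.1115.
\bibitem{GJM} L. A. Goldberg, M. Jerrum, and C. McQuillan, ``Approximating the partition function of planar two-state spin systems,'' arXiv:1208.4987.
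\bibitem{Wang} Y.-K. Wang, ``Approximate MAP estimation for pairwise potentials via Baker's technique,'' arXiv:1412.0340.
\bibitem{Dvorak} Z. Dvo\v{r}\'ak, ``Sublinear separators, fragility and subexponential expansion,'' \emph{European J. Combin.}, vol. 52, 2016.
\bibitem{RWZ} M. Romero, M. Wrochna, and S. \v{Z}ivn\'y, ``Pliability and approximating Max-CSPs,'' arXiv:1911.03204.
\bibitem{AKK} S. Arora, D. Karger, and M. Karpinski, ``Polynomial time approximation schemes for dense instances of NP-hard problems,'' \emph{J. Comput. Syst. Sci.}, vol. 58, 1999.
\bibitem{FK} A. Frieze and R. Kannan, ``Quick approximation to matrices and applications,'' \emph{Combinatorica}, vol. 19, 1999.
\bibitem{VKKV} W. Fernandez de la Vega, R. Kannan, M. Karpinski, and S. Vempala, ``Tensor decomposition and approximation schemes for constraint satisfaction problems,'' \emph{STOC}, 2005.
\bibitem{BRS} B. Barak, P. Raghavendra, and D. Steurer, ``Rounding semidefinite programming hierarchies via global correlation,'' \emph{FOCS}, 2011.
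\bibitem{Risteski} A. Risteski, ``How to calculate partition functions using convex programming hierarchies: Provable bounds for variational methods,'' \emph{COLT}, 2016.
\bibitem{JKM} V. Jain, F. Koehler, and E. Mossel, ``The mean-field approximation: Information inequalities, algorithms, and complexity,'' \emph{COLT}, 2018.
\bibitem{JKLS} K. Jansen, M. Karpinski, A. Lingas, and E. Seidel, ``Polynomial time approximation schemes for MAX-BISECTION on planar and geometric graphs,'' \emph{SIAM J. Comput.}, vol. 35, 2005.
\bibitem{Lampis} M. Lampis, ``Parameterized approximation schemes using graph widths,'' \emph{ICALP}, 2014.
\bibitem{OS} S. Oum and P. Seymour, ``Approximating clique-width and branch-width,'' \emph{J. Combin. Theory Ser. B}, vol. 96, 2006.
\bibitem{GR} L. Greengard and V. Rokhlin, ``A fast algorithm for particle simulations,'' \emph{J. Comput. Phys.}, vol. 73, 1987.
\bibitem{BTV} B.-M. Bui-Xuan, J. A. Telle, and M. Vatshelle, ``Boolean-width of graphs,'' \emph{Theoret. Comput. Sci.}, vol. 412, 2011.
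\bibitem{CKR} G. Calinescu, H. Karloff, and Y. Rabani, ``Approximation algorithms for the 0-extension problem,'' \emph{SODA}, 2001.
\bibitem{KPR} P. Klein, S. Plotkin, and S. Rao, ``Excluded minors, network decomposition, and multicommodity flow,'' \emph{STOC}, 1993.
\bibitem{CFS} V. Cohen-Addad, A. E. Feldmann, and D. Saulpic, ``Near-linear time approximation schemes for clustering in doubling metrics,'' \emph{J. ACM}, vol. 68, 2021.
\bibitem{FRT} J. Fakcharoenphol, S. Rao, and K. Talwar, ``A tight bound on approximating arbitrary metrics by tree metrics,'' \emph{J. Comput. Syst. Sci.}, vol. 69, 2004.
\bibitem{MN} M. Mendel and A. Naor, ``Ramsey partitions and proximity data structures,'' \emph{J. Eur. Math. Soc.}, vol. 9, 2007.
\bibitem{BDD} H. L. Bodlaender, P. G. Drange, M. S. Dregi, F. V. Fomin, D. Lokshtanov, and M. Pilipczuk, ``A $c^kn$ 5-approximation algorithm for treewidth,'' \emph{SIAM J. Comput.}, vol. 45, 2016.
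\bibitem{MS} M. Mendel and C. Schwob, ``Fast C-K-R partitions of sparse graphs,'' \emph{Chicago J. Theoret. Comput. Sci.}, 2009.
\bibitem{CK} B. Courcelle and M. M. Kant\'e, ``Graph operations characterizing rank-width and balanced graph expressions,'' \emph{WG}, 2007.
\bibitem{Liberty} E. Liberty, ``Simple and deterministic matrix sketching,'' \emph{KDD}, 2013.
\bibitem{SB} S. Shalev-Shwartz and S. Ben-David, \emph{Understanding Machine Learning: From Theory to Algorithms}. Cambridge Univ. Press, 2014.
\bibitem{AK} P. Alimonti and V. Kann, ``Some APX-completeness results for cubic graphs,'' \emph{Theoret. Comput. Sci.}, vol. 237, 2000.
\end{thebibliography}

\appendix[Proof of Lemma~\ref{lem:balance}]

A \emph{piece} is a set of the form $V_t$, or $V_t\setminus V_s$ with $s$ a proper descendant of $t$ in $T$. A piece $S$ is a union of at most two intervals. Split the columns of $W[S,V\setminus S]$ into those outside $V_t$ and those inside $V_s$. Each part has rank at most $k$, so the whole matrix has rank at most $2k$. We obtain $T'$ by splitting $V$ recursively into pieces.

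Suppose $S=V_t$ has at least two vertices. Descend from $t$, always to the larger child, until the first node $s$ with $|V_s|\le2|S|/3$. Then $|V_s|>|S|/3$. Split $S$ into $V_s$ and $V_t\setminus V_s$.

Suppose $S=V_t\setminus V_s$. Then $S$ is the union of the leaf sets $S_1,\dots,S_m$ of the subtrees hanging off the path from $t$ to $s$. Any consecutive union of these is a piece. Choose the least $j$ with $|S_1\cup\dots\cup S_j|\ge|S|/2$. Split off $S_1\cup\dots\cup S_{j-1}$, and then separate $S_j$ from $S_{j+1}\cup\dots\cup S_m$, skipping empty sets. Unless $S_j$ is a single vertex, split it as in the first case.

Within three levels, every resulting piece is a single vertex or has size at most $2|S|/3$. So the height is $O(\log n)$. With the subtree sizes precomputed, each split takes time $O(|S|)$, and the total is $O(n\log n)$.

\end{document}
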